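# A Counting Proof of Consistency for the Distributed Bayesian Filter with Binary Sensors

Claude

*Autonomous unpublished manuscript*

# 1 Introduction

Teams of robots often locate a target by pooling observations that are individually uninformative, such as one-bit detections. With a fusion center, the pooled estimate is an ordinary Bayesian posterior. When robots can only talk to their neighbors, each holds its own estimate, and one must show that all of these are consistent, meaning that they concentrate on the true location.

Distributed filters form two families, according to what is transmitted. In the first, neighbors exchange and pool beliefs, as in Bandyopadhyay and Chung [2]. For this family, Nedić, Olshevsky and Uribe [3] treat compact hypothesis sets through Hellinger affinities and Hellinger balls. Tsiligkaridis [4] treats adaptive sensing of finitely many hypotheses through a martingale built from Chernoff coefficients.

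In the second family, the observations themselves are transmitted. Selvaratnam, Shames, Manton and Ristic [5] send binary readings to a fusion center, and prove consistency on a finite grid using log-likelihood ratios and Pinsker's inequality. The manuscript [1] relays readings by local exchange of observations (LEO) and runs a distributed Bayesian filter (DBF) at each robot. Its main result is consistency for a static target, with static or moving sensors. The proof averages log-likelihoods, applies the law of large numbers, maximizes the limit, and separately evaluates the normalizing constant.

This note derives that result from two facts. No detection count is likely under two different detection probabilities, by a difference of squares. The count that actually occurs is not very unlikely, because there are few possible counts. The contributions are as follows.

1. **Static sensors (Theorem 1).** One estimate proves consistency both on a finite grid and on a compact region with continuous detection probabilities. The prior must support the true location, and the sensors must distinguish it from every other location.
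2. **Moving sensors (Theorem 2).** The same estimate applies when the sets of target and sensor positions are finite, even under feedback control. The prior must support the true location, and the positions visited infinitely often must distinguish it.

These proofs use no law of large numbers, divergence, martingale or covering argument. The support and distinguishability conditions are implicit in [1], and the result is false without them (Remarks 1 and 3). Section 4 removes the finiteness of the sensor positions, and Section 5 credits the ingredients and compares the proof with classical ones.

# 2 Problem definition

The displayed formulas are missing from my copy of [1]. The model below follows its verbal description and allows an arbitrary detection function.

There are $N$ robots at the vertices of a fixed, connected, undirected graph. The graph distance between robots $i$ and $j$ is $d_{ij}\le N-1$. The target rests at an unknown point $x^*$ of a Borel set $X\subseteq\mathbb R^D$. Robot $i$ starts with a prior probability measure $\pi_i$ on $X$.

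## 2.1 Model of Binary Sensor

For $p\in[0,1]$, write $f_p(1)=p$ and $f_p(0)=1-p$. A known measurable function $p_j(x,y)\in[0,1]$ gives the probability that robot $j$, standing at $y$, detects a target at $x$. The Gaussian profile $\exp(-|x-y|^2/2\sigma^2)$ is one example.

At step $k\ge1$, robot $j$ takes a position $y_j^k$ and records $z_j^k\in\{0,1\}$. Positions may depend on earlier readings and on randomization independent of the sensor noise. Given the past and the current positions, the $N$ readings are independent, and $z_j^k$ has law $f_{p_j(x^*,y_j^k)}$.

"Almost surely" refers to this law, with $x^*$ fixed. Almost surely every recorded reading has positive probability under $x^*$, so we may divide by these probabilities.

## 2.2 Bayesian Filtering from Multiple Sensors

A static target needs no prediction step. To absorb a reading $z$ taken by robot $j$ at $y$, a robot multiplies its current distribution by $f_{p_j(x,y)}(z)$ and normalizes.

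# 3 Distributed Bayesian Filter via Observation Exchange

## 3.1 Algorithm for LEO

For each $j$, robot $i$ stores one reading of robot $j$, with its position and time stamp $t_{ij}$. The stamp $0$ denotes an empty entry.

**(1) Initialization.** All entries are empty.

**(2) Step $k$.** Robot $i$ receives its neighbors' buffers from step $k-1$. It puts its new reading in entry $i$, and puts the most recent received version in each other entry. It then sends its buffer to its neighbors.

*Proposition 1.* After step $k$, $t_{ij}(k)=\max(k-d_{ij},0)$.

*Proof.* This is clear if $k=0$ or $i=j$. Otherwise, the minimum of $d_{lj}$ over the neighbors $l$ of $i$ is $d_{ij}-1$. Induction on $k$ gives
$$t_{ij}(k)=\max_l t_{lj}(k-1)=\max\big(k-1-(d_{ij}-1),\,0\big).$$
(End of proof)

## 3.2 Algorithm for DBF

At every step, each robot absorbs the nonempty entries of its buffer. By Proposition 1, after step $K$ robot $i$ has absorbed the first $k_j=\max(K-d_{ij},0)$ readings of robot $j$, once each and in order. Its distribution is therefore

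$$
P^i_K(A)=\frac{\int_A\Lambda_K\,d\pi_i}{\int_X\Lambda_K\,d\pi_i},
\qquad
\Lambda_K(x)=\prod_{j=1}^N\prod_{k=1}^{k_j}\frac{f_{p_j(x,y_j^k)}(z_j^k)}{f_{p_j(x^*,y_j^k)}(z_j^k)}.
\tag{1}
$$

The factors involving $x^*$ cancel in $P_K^i$. They are inserted to make $\Lambda_K(x^*)=1$, so that whenever $\pi_i(\{x^*\})>0$,

$$
P_K^i(\{x\})\le \Lambda_K(x)/\pi_i(\{x^*\}).
\tag{2}
$$

From now on, $i$ is any fixed robot.

## 3.3 Consistency proof of the distributed Bayesian filter

*Lemma 1.* Let $z_1,z_2,\dots$ be independent with law $f_p$, and put $L_n(q)=\prod_{k\le n}f_q(z_k)$. Almost surely there is an $n_0$ such that

$$
\frac{L_n(q)}{L_n(p)}\le (n+1)^6\,e^{-n(p-q)^2/4}
\qquad\text{for all } n\ge n_0 \text{ and all } q\in[0,1].
$$

*Proof.* Let $S=z_1+\dots+z_n$. The number $b(q)=\binom nS L_n(q)$ is the probability that a sensor with detection probability $q$ gives the observed count. In particular, $b(q)\le1$.

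Put $m=(p+q)/2$. Since $f_m(z)\le1$ and $1-u\le e^{-u}$,

$$
f_p(z)f_q(z)=f_m(z)^2-\tfrac14(p-q)^2\le e^{-(p-q)^2/4}f_m(z)^2 .
\tag{3}
$$

Multiplying over the readings gives, for every $q$,

$$
b(p)\,b(q)\le e^{-n(p-q)^2/4}\,b(m)^2\le e^{-n(p-q)^2/4}.
\tag{4}
$$

There are $n+1$ possible counts, so those of probability below $(n+1)^{-3}$ have total probability at most $(n+1)^{-2}$. By the Borel–Cantelli lemma, almost surely $b(p)\ge(n+1)^{-3}$ for all large $n$. Divide (4) by $b(p)^2$. (End of proof)

### 3.3.1 Proof for static sensors

Suppose that robot $j$ stays at a fixed point $y_j$. Write $p_j(x)=p_j(x,y_j)$ and

$$\Delta(x)=\sum_{j=1}^N\big(p_j(x)-p_j(x^*)\big)^2 .$$

The sensors *distinguish* $x^*$ if $\Delta(x)>0$ for every $x\ne x^*$.

*Theorem 1 (consistency of DBF).*

(a) Suppose that $X$ is finite, $\pi_i(\{x^*\})>0$, and the sensors distinguish $x^*$. Then almost surely

$$
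\lim_{K\to\infty}P_K^i(\{x\})=\begin{cases}1,&x=x^*,\\0,&x\neq x^*.\end{cases}
$$

(b) For general $X$, suppose that each $p_j$ is continuous at $x^*$ and that every neighborhood of $x^*$ has positive prior probability. Then almost surely $P_K^i(\{\Delta\ge\delta\})\to0$ for every $\delta>0$. If also $X$ is compact, the $p_j$ are continuous, and the sensors distinguish $x^*$, then almost surely $P_K^i(U)\to1$ for every open neighborhood $U$ of $x^*$.

*Proof.* Apply Lemma 1 to each sensor and use $K-N\le k_j\le K$. Almost surely, for all large $K$ and all $x$,

$$
\Lambda_K(x)\le (K+1)^{6N}e^{-(K-N)\Delta(x)/4}.
\tag{5}
$$

Part (a) follows from (2) and (5).

For (b), put $\varepsilon=\delta/(8N)$. By continuity, $x^*$ has a neighborhood $B$ on which $f_{p_j(x)}(z)\ge e^{-\varepsilon}f_{p_j(x^*)}(z)$ for all $j$ and both values of $z$. (If the right side is zero, this is automatic.) There are at most $NK$ factors in (1), so $\Lambda_K\ge e^{-K\delta/8}$ on $B$. Hence, for large $K$,

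$$
P_K^i(\{\Delta\ge\delta\})\le\frac{(K+1)^{6N}e^{-(K-N)\delta/4}}{\pi_i(B)\,e^{-K\delta/8}}\longrightarrow0 .
$$

Under the additional assumptions, $\Delta$ is continuous and positive on the compact set $X\setminus U$, so it is at least some $\delta>0$ there. (End of proof)

*Remark 1.* The hypotheses on the prior and the sensors in (a) are needed. A point with zero prior mass keeps zero mass. If $\Delta(x)=0$, then $\Lambda_K(x)=1$, so the odds of $x$ against $x^*$ never change. In [1], distinguishability enters through the assertion that the limiting log-likelihood is maximal only at $x^*$.

*Remark 2.* Three non-collinear sensors with the Gaussian profile distinguish every point of the plane, since their detection probabilities determine three distances. Moreover, $\Delta(x)$ then has a positive limit as $|x|\to\infty$. The last conclusion of (b) thus holds for these sensors on any closed region, including the whole plane.

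### 3.3.2 Proof for moving sensors

As in [1], let the sensor positions lie in a finite set. Call a pair $c=(j,y)$ a *spot*, and write $p_c(x)=p_j(x,y)$. The spot is *recurrent* if robot $j$ observes from $y$ infinitely often.

*Theorem 2.* Suppose that $X$ and the set of sensor positions are finite, and that $\pi_i(\{x^*\})>0$. Almost surely, $P_K^i(\{x\})\to0$ for every $x$ such that $p_c(x)\ne p_c(x^*)$ at some recurrent spot $c$. If every $x\ne x^*$ has such a spot, then $P_K^i(\{x^*\})\to1$.

*Proof.* Give each spot $c$ its own infinite sequence of independent readings with law $f_{p_c(x^*)}$, and let each visit reveal the next unused entry. This reproduces the law of Section 2.1. Indeed, for any fixed value of the randomization, a finite record compatible with the motion rule specifies initial segments of these sequences. It therefore has the same product probability in both descriptions.

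Almost surely, Lemma 1 holds for all of these finitely many sequences. Group the factors of $\Lambda_K(x)$ by spot.

- A non-recurrent spot contributes a factor that is eventually a finite constant.
- A recurrent spot with $p_c(x)=p_c(x^*)$ contributes $1$.
- A recurrent spot with $p_c(x)\neq p_c(x^*)$ contributes a factor tending to $0$, by Lemma 1.

If a spot of the last kind exists, then $\Lambda_K(x)\to0$, and (2) applies. (End of proof)

*Remark 3.* One robot suffices if its recurrent spots distinguish $x^*$. The others may stop observing, which is modeled by a position with detection probability identically zero.

Conversely, suppose that all detection probabilities lie in $(0,1)$ and that $x$ agrees with $x^*$ at every recurrent spot. Then $\Lambda_K(x)$ is eventually a positive constant. If $x\neq x^*$ has positive prior mass, consistency fails.

# 4 Extension to Unrestricted Sensor Paths

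This section is not needed for Theorems 1 and 2. When positions need not repeat, inequality (3) still applies, but counting must be replaced by Ville's inequality [6]: a nonnegative supermartingale with $M_0=1$ satisfies $\Pr(\sup_nM_n\ge a)\le1/a$ for $a>0$.

*Theorem 3.* Suppose that $X$ is finite and $\pi_i(\{x^*\})>0$, and allow arbitrary paths as in Section 2.1. Almost surely, $P_K^i(\{x\})\to0$ for every $x$ such that

$$\sum_{j=1}^N\sum_{k\ge1}\big(p_j(x,y_j^k)-p_j(x^*,y_j^k)\big)^2=\infty .$$

*Proof.* Fix $x$ and $j$. Write $u_k=p_j(x^*,y_j^k)$, $v_k=p_j(x,y_j^k)$ and $m_k=(u_k+v_k)/2$, and set

$$M_n=\prod_{k\le n}\frac{f_{m_k}(z_j^k)}{f_{u_k}(z_j^k)}.$$

Given the past and the current positions, the $k$-th factor has mean at most $f_{m_k}(0)+f_{m_k}(1)=1$. Ville's inequality shows that $C=\sup_nM_n$ is almost surely finite.

By (3), the contribution of robot $j$ to $\Lambda_K(x)$ is at most

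$$C^2\exp\Big(-\tfrac14\sum_{k\le k_j}(u_k-v_k)^2\Big).$$

All $N$ contributions are thus bounded, and one tends to zero if the series diverges. Apply (2). (End of proof)

This is a version of a known criterion for separating two forecasters; see Vovk [7], who uses normalized geometric means in place of the midpoint.

# 5 Discussion

The ingredients have earlier sources.

- Bounding a probability by the number of possible counts is the method of types [8, Ch. 11].
- Comparison with a midpoint distribution is used for maximum likelihood by van de Geer [9]. As I recall, it also appears in proofs that different Bernoulli measures have no common random sequence [10].
- The lower bound on the denominator in Theorem 1(b) is an elementary case of the device of Schwartz [11].
- The separate sequences in Theorem 2 are the reward-stack model of bandit theory [12].

What this note adds is their combination in Lemma 1 and the resulting proof of the theorems of [1].

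The closest rival is the classical square-root argument, going back to Kakutani [13]. It computes the mean of $\sqrt{L_n(q)/L_n(p)}$ and sums the resulting geometric series. For a finite grid alone, it is about as short as Lemma 1, and I claim no saving in length there. However, it bounds one candidate $q$ at a time, so a continuous region requires a further covering or convexity argument. The log-likelihood route can be made uniform in $q$, but it rests on the strong law of large numbers and on entropy estimates.

In Lemma 1, the only probabilistic step is the bound $b(p)\ge(n+1)^{-3}$, which does not mention $q$. Uniformity therefore requires no further work, and the grid, the continuous region and the moving sensors of Theorem 2 all follow from one elementary estimate. The price is that the exponent $(p-q)^2/4$ is not sharp, which does not affect consistency.
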